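# Optimal Signal-to-Noise on Every Reasoning Graph via Frontier Credit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards for partial progress are meant to keep policy gradients usable on reasoning tasks with many steps. Fu et al. quantified this benefit through the signal-to-noise ratio (SNR) of three estimators on a graph of $n$ reasoning points. Their best estimator has SNR $\Omega(1/\log n)$ under a regularity condition, and can fall to order $n^{-1/2}$ without it. We determine the *best possible* SNR in their model, over all rules that compute advantages from the reached points, on *every* graph and for every group size. A parameter-free rule, which we call **frontier credit assignment**, attains it up to a constant. For groups of at least $n$ trajectories, the optimal SNR per trajectory is $\Theta(\sqrt{\mathbb E[C]})$, where $C$ is the number of reached points. Under the regularity condition, $O(\log^3 n)$ trajectories suffice. This rate is always $\Omega(1)$, exceeds the earlier one by a factor of up to $\sqrt n$, and can be attained without changing the expected update. We also determine the optimal trajectory-level rate, and show that on some graphs every reward that is monotone in progress misses it by a polynomial factor.

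## 1 Introduction

A language model trained with an outcome reward receives credit only when every step of its solution works. Progressive point matching (PPM), proposed by Fu et al. [1], also gives credit for intermediate results, which are arranged in a graph of prerequisites. Their main theorem shows that this changes the SNR of the policy gradient from exponentially small in the horizon to at worst polynomially small.

That theorem concerns three particular estimators, and its stronger guarantees require regularity conditions on the graph. It gives no upper bound on what other advantage rules can achieve. The gap can be large on very simple tasks. If one lemma is followed by $n-1$ independent consequences, then turn-level PPM has SNR $\Theta(1)$, although a trajectory reaches $\Theta(n)$ points on average.

How much signal can be extracted from progress feedback? Our starting observation is that the excess noise of PPM comes from variation in the *total amount* of credit that it hands out. This variation can be removed using the *frontier*: the points at which a trajectory had every prerequisite and still failed. Spreading one unit of penalty over the frontier turns out to be optimal on every graph. The same rule, used as a control variate, reduces the noise of any prescribed update.

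Our results are as follows.

- We find the optimal SNR for outcome, trajectory-level and turn-level advantages, with no condition on the graph (Theorem 5.1).
- We find the least variance with which any given expected update can be estimated (Theorem 5.2). This covers the updates of all three estimators in [1].
- We show that reweighting the points, or reshaping the reward monotonically, cannot attain these rates (Section 5.3).

## 2 Related Work

**Partial progress rewards.** The model and the question are due to Fu et al. [1], whose bounds we restate in Section 3. They are the best bounds in this model that we know of. Liu et al. [2] compare the sample sizes needed with sparse and dense rewards on a reasoning tree. ProCredit [3] centers returns over all turns in a group, and RLPgR [4] rescales advantages using the root cause of a failure in a dependency graph. These works study specific rules, whereas we optimize over all rules.

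**Negative and count-normalized updates.** Training only on incorrect samples was studied by Zhu et al. [5], and localizing the penalty within a trajectory appears in [2, 4]. Tajwar et al. [6] normalize their estimator by the number of successful trajectories. Our frontier rule uses both kinds of idea, at the level of individual points. Our contribution is the proof that this rule is optimal.

**Variance reduction.** Optimal baselines are classical [7]. Huang and Jiang [8] prove a Cramér–Rao bound for policy gradients. Their estimators, like those of [9], use value information and analytic correction terms, and so lie outside the class considered here.

Several of our tools come from other fields. Lemma A.2 and the exactly optimal weights adapt the theory of efficient portfolios with conditioning information [10, 11]. The trajectory-level upper bound follows the Cauchy–Schwarz argument of O'Donnell and Servedio [12]. Algorithm 1 combines inverse-probability weights [13] with a split-sample regression correction, as in survey sampling [14].

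## 3 Preliminaries

**Reasoning graphs.** We use the model of [1, Appendix A]. A reasoning graph is a DAG on points $1,\dots,n$, listed in topological order, with $n\ge2$. Let $P_v$ consist of $v$ and its ancestors, and let $d_v=|P_v|$. Turn $v$ attempts point $v$, with success indicator $B_v\sim\mathrm{Bernoulli}(p)$. Here $p\in(0,1)$ is fixed and $q=1-p$. Define

$$A_v=\prod_{v'\in P_v\setminus\{v\}}B_{v'},\qquad I_v=A_vB_v,\qquad \alpha_v=\mathbb E[A_v]=p^{d_v-1}.$$

Point $v$ is *unlocked* if $A_v=1$ and *reached* if $I_v=1$. It is on the *frontier* if it is unlocked but not reached. The reached set determines the frontier. The goal indicator is $I_g=\prod_vB_v$.

Let $C$, $F$ and $N=C+F$ count the reached, frontier and unlocked points, and let $D=\sum_vd_vI_v$. Point 1 is always unlocked, so $N\ge1$ and $\mathbb E[C]=p\,\mathbb E[N]=p\sum_v\alpha_v\ge p$.

**Scores.** Let $z_v$ be the policy score at turn $v$, and let $x_v=u^\top z_v$ for a unit vector $u$. The pairs $(B_v,x_v)$ are independent over $v$, with

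$$\mathbb E[x_v]=0,\qquad \mathbb E[B_vx_v]=\mu\ne0,\qquad \mathrm{Var}(x_v\mid B_v=b)=\sigma_b^2\quad(b=0,1).$$

This is a reparametrization of the moment assumptions in [1]. Asymptotic notation hides constants that depend only on $p,\mu,\sigma_0,\sigma_1$.

For upper bounds on the SNR and for exact optima, we also assume $\sigma_0,\sigma_1>0$. Some such assumption is necessary: if $x_1=B_1-p$, then $(B_1-q)x_1$ is a nonzero constant. The guarantees for the estimators of Section 4 do not use this assumption.

**Estimators.** A group consists of $K\ge1$ independent trajectories. We write $j=(i,v)$ for turn $v$ of trajectory $i$, and $C_K,F_K,N_K$ for totals over the group. An *estimator* and its SNR are

$$Y=\sum_ja_jx_j,\qquad \mathrm{SNR}(Y)=\frac{|\mathbb E[Y]|}{\sqrt{\mathrm{Var}(Y)}},$$

where each advantage $a_j$ is an arbitrary function of the $K$ reached sets. This allows group baselines, normalization and filtering. We call the full class *turn-level*. An estimator is *trajectory-level* if $a_{iv}=R_i$ does not depend on $v$. It is *outcome-based* if each $a_j$ depends only on the $K$ goal indicators.

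**Expected updates.** Let $\xi_j=A_j(B_j-p)$. This equals $q$ at reached points, $-p$ on the frontier, and $0$ elsewhere. The *profile* of an estimator is the vector with entries

$$w_v=\frac1{pq}\sum_{i=1}^K\mathbb E[a_{iv}\xi_{iv}].\tag{1}$$

Lemma A.1 gives $\mathbb E[Y]=\mu\sum_vw_v$. If independence holds along every direction $u$, the same computation gives $\mathbb E[\sum_ja_jz_j]=\sum_vw_v\mathbb E[B_vz_v]$. Estimators with equal profiles therefore have the same expected update as vectors.

**Known bounds.** Put $X=\sum_vx_v$. Up to scaling, the estimators of [1] are $I_gX$, $CX$ and $\sum_vI_vx_v$. Let $Y_1,Y_2,Y_3$ be their averages over the group. The profile of $Y_3$ is $\alpha$. For $K=1$, [1, Theorem 5.1 and Appendix A] proves the following.

- $\mathrm{SNR}(Y_1)=\Theta(p^{n/2})$.
- $\mathrm{SNR}(Y_2)=\Omega(\sqrt{\log n}/n)$, and this is tight. The rate is $\Theta(n^{-1/2})$ if $\mathbb E[C^2]=\Theta(\mathbb E[D]^2)$ and a second regularity condition holds.
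- $\mathrm{SNR}(Y_3)=\Theta(\mathbb E[C]/\sqrt{\mathrm{Var}(C)})$. This is $\Omega(n^{-1/2})$ in general and $\Omega(1/\log n)$ if $\mathbb E[C^2]=O(\mathbb E[D]^2)$. Both bounds are tight.

For general $K$, each rate is multiplied by $\sqrt K$.

## 4 Reducing Noise via Frontier Credit Assignment

We seek estimators with two properties:

1. The SNR is the best possible in its class, on every graph.
2. The expected update is the gradient of a reward that has the same optimal policies as the outcome reward.

**Net progress.** At the trajectory level, we reward reached points and charge for frontier points:

$$W=\sum_v\xi_v=qC-pF,\qquad Y_{\rm net}=\frac1K\sum_{i=1}^KW_iX_i .$$

**Frontier credit.** At the turn level, we divide one unit of penalty equally among the frontier turns of the group:

$$Y_{\rm fr}=-\frac1{F_K}\sum_jA_j(1-B_j)\,x_j ,$$

with $Y_{\rm fr}=0$ if $F_K=0$. This rule uses neither $p$ nor any moment of the scores.

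**Prescribed updates.** Algorithm 1 produces an estimator $Y_w$ with any given profile $w$. The first half of the group supplies an unbiased estimate. The frontier of the second half cancels any surplus or deficit in the total credit of the first.

> **Algorithm 1: Frontier-corrected estimator $Y_w$**
>
> **Require:** profile $w$, success probability $p$, group size $K\ge2$. Set $k=\lfloor K/2\rfloor$.
>
> 1. For $i\le k$, set $a_{iv}=w_vI_{iv}/(k\alpha_v)$.
> 2. Compute the surplus $\Delta=\sum_{i\le k}\sum_va_{iv}-p\sum_vw_v$.
> 3. Let $F'$ count the frontier turns of trajectories $k+1,\dots,K$. Give each of these turns advantage $q\Delta/(pF')$. Give the other turns of those trajectories advantage $0$.

**Optimality equivalence.** The next statement extends [1, Proposition 4.1] to our estimators. For a profile $w$, define the reward $R_w=\sum_v(w_v/\alpha_v)\xi_v$. We regard it as a function of the reached set, with $p$, $\alpha$ and $w$ frozen at their current values. Note that $R_\alpha=W$.

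**Proposition 4.1.** *The policy gradient estimator $R_wX$ has profile $w$. If every $w_v>0$ and some policy reaches the goal almost surely, then $R_w$ and the outcome reward have the same optimal policies.*

*Proof.* By Lemma A.1, $\mathbb E[R_w\xi_v]=pq\,w_v$, which is the first claim. We have $\xi_v\le q$, with equality exactly when $v$ is reached. So $\mathbb E[R_w]$ attains its upper bound $q\sum_vw_v/\alpha_v$ exactly when all points are reached almost surely. ∎

The profiles of $Y_{\rm net}$, $Y_\alpha$ and $Y_{\rm fr}$ are positive, so all three have property 2.

## 5 Scaling with Task Horizon

### 5.1 How large can the SNR be on a given graph?

The answer involves the harmonic mean of the number of unlocked points and a threshold on the group size:

$$H_K=\frac1{\mathbb E[1/N_K]},\qquad \Gamma=\frac{\mathbb E[C^2]}{\mathbb E[C]^2},\qquad K_0=\min\{n,\;16\,\Gamma\log n\}.$$

**Theorem 5.1.** *On every reasoning graph and for every $K\ge1$, the largest SNR in each class is as follows.*

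- ***Outcome-based:*** *$\Theta(\sqrt{Kp^n})$ when $K\le p^{-n}$, attained by $Y_1$.*
- ***Trajectory-level:*** *$\Theta(\sqrt{K\,\mathbb E[C]/n})$, attained by $Y_{\rm net}$.*
- ***Turn-level:*** *$\Theta(\sqrt{H_K})$, attained by $Y_{\rm fr}$. We always have $H_K\ge K$.*

*If $K\ge K_0$, the turn-level optimum is $\Theta(\sqrt{K\,\mathbb E[C]})$. It is then also attained by $Y_\alpha$, which has exactly the profile of $Y_3$. Under the condition $\mathbb E[C^2]=O(\mathbb E[D]^2)$ of [1], we have $K_0=O(\log^3n)$.*

All proofs are in Appendix A. Table 1 compares these rates with those of PPM. Its first column of rates uses Proposition A.5, which determines $\mathrm{SNR}(Y_2)$ on every graph.

**Table 1.** Order of $\mathrm{SNR}/\sqrt K$ for $K\ge K_0$. Improvements are in bold.

| Graph | $Y_2$ | $Y_{\rm net}$ | $Y_3$ | $Y_{\rm fr}$ and $Y_\alpha$ |
|---|---|---|---|---|
| No edges (Multi-Countdown) | $n^{-1/2}$ | $\mathbf 1$ | $\sqrt n$ | $\sqrt n$ |
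| Chain (Matrix Manipulation) | $n^{-1/2}$ | $n^{-1/2}$ | $1$ | $1$ |
| Star | $n^{-1/2}$ | $\mathbf 1$ | $1$ | $\boldsymbol{\sqrt n}$ |
| Hydrangea | $n^{-1/2}$ | $n^{-1/2}$ | $1/\log n$ | $\mathbf 1$ |
| Dandelion | $(\log n)/n$ | $\boldsymbol{n^{-1/2}}$ | $n^{-1/2}$ | $\mathbf 1$ |

In the star, point 1 is the only prerequisite of every other point, so $C=B_1(1+\mathrm{Bin}(n-1,p))$. The dandelion is a chain of length $\lfloor\log_{1/p}n\rfloor$ with all other points attached to its end as leaves. The hydrangea is a short chain followed by a tree. The moments of all these graphs except the star are computed in [1, Appendix A].

The gain can be large even for one trajectory. In Example A.13, $Y_3$ has SNR $O(\sqrt{\log n})$ and $Y_{\rm fr}$ has SNR $\Theta(\sqrt n)$.

### 5.2 What is achievable when the expected update is fixed?

SNR alone can favor an unhelpful update. For example, crediting only point 1 gives constant SNR and ignores the rest of the task. We therefore also compare estimators that have the same profile. Let $V_K(w)$ be the least variance of an estimator with profile $w\in\mathbb R^n$, and put $\mathcal E(w)=\sum_vw_v^2/\alpha_v$.

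**Theorem 5.2.** *For every graph, every profile $w$ and every $K\ge2$,*

$$\Omega\!\left(\frac{\mathcal E(w)}K\right)\le V_K(w)\le\mathrm{Var}(Y_w)\le O\!\left(\Big(1+\frac nK\Big)\frac{\mathcal E(w)}K\right).$$

*In particular, $Y_w$ is optimal up to a constant whenever $K\ge n$. On the dandelion, $V_K(\alpha)$ has the order of the upper bound for $\log n\le K\le n$.*

Proposition A.15 gives an exact formula for $V_K(w)$ at every $K$. By the dandelion case, the worst-case group size needed to estimate the update of $Y_3$ with constant SNR is $\Theta(\sqrt n)$. The estimator $Y_3$ itself needs $\Theta(n)$. The other two updates of [1] improve on every graph.

**Corollary 5.3.** *Let $K\ge n$.*

- *The best SNR with the profile of $Y_1$, that is, for the exact outcome gradient, is $\Theta\big(n\sqrt{K/\sum_vp^{-d_v}}\big)$. This is $\Omega(n)\cdot\mathrm{SNR}(Y_1)$.*
- *The best SNR with the profile of $Y_2$ is $\Omega(\sqrt n)\cdot\mathrm{SNR}(Y_2)$.*

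With progress feedback, the exponential cost of estimating the outcome gradient is thus governed by $\max_vd_v$ in place of $n$.

The parameter-free rule also stays close to the update of $Y_3$. After a common rescaling, the profile of $Y_{\rm fr}$ matches $\alpha$ at every point to within a factor $1+O(n/K)$ (Proposition A.9).

### 5.3 Would a reweighted or reshaped progress reward suffice?

Neither suffices. At the turn level, fixed nonnegative weights on the points give SNR $O(\sqrt{Ks})$, where $s$ counts the points without prerequisites (Proposition A.10). On the star with $K\ge K_0$, this loses a factor of $\sqrt n$.

At the trajectory level, PPM never lowers the reward when another point is reached. Net progress can, because reaching a point may expose new failures. This feature is necessary. On a family of trees, every reward that is nondecreasing in the reached set misses the optimum by a factor $n^{\Omega(1)}$ (Proposition A.6).

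### 5.4 Do the gains require identical points?

The frontier rule uses the assumption that $p$ and $\mu$ are the same at all points. The rate $\Theta(\sqrt{K\,\mathbb E[C]})$ holds more generally. If the success probabilities and score moments vary over the points within fixed bounds, it is still the optimal rate for $K\ge n^2$. It is again attained with the expected update of $Y_3$ (Proposition A.17).

## 6 Discussion

In the model of [1], the optimal turn-level SNR is set by the harmonic mean of the number of unlocked points. For groups of size at least $K_0$, it is set by the expected progress alone. The correlations that make the dandelion and hydrangea hard for PPM then have no effect on the optimal rate. In this regime, turn-level advantages improve on trajectory-level advantages by a factor $\Theta(\sqrt n)$ on every graph.

**Limitations.** Like the theorem of [1], our results concern one fixed policy, with independent turns and exact progress labels. They are not convergence results, and we report no experiments. The estimators $Y_{\rm net}$ and $Y_w$ require $p$, although $Y_{\rm fr}$ does not. Our upper bounds do not cover advantages that use the scores themselves or other side information.

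**Future work.** It would be useful to know how judge errors and history-dependent success probabilities change these rates. The best SNR of a monotone trajectory-level reward on a given graph also remains open.

## A Frontier Credit as Optimal Variance Reduction

Theorem 5.1 follows from Propositions A.3, A.4, A.8 and A.14 together with Lemma A.12. Theorem 5.2 follows from Proposition A.14 and Example A.16.

Let $\mathcal S$ be the $\sigma$-field generated by the $K$ reached sets. Put $\eta=\mathbb E[x_v^2]=p\sigma_1^2+q\sigma_0^2+\mu^2/(pq)$. Let $\nu_-$ and $\nu_+$ be the least and greatest of $\sigma_0^2,\sigma_1^2,\eta$.

**Lemma A.1.** *Given $\mathcal S$, the $x_j$ are independent, with means $m_j=\mu\xi_j/(pq)$ and variances $\nu_j\in[\nu_-,\nu_+]$. The $\xi_j$ are centered and orthogonal, with $\mathbb E[\xi_{iv}^2]=pq\,\alpha_v$.*

*Proof.* Fixing the reached sets is equivalent to fixing $B_j=1$ at reached turns and $B_j=0$ at frontier turns, with no constraint elsewhere. This is a product event, so independence is preserved. The conditional mean and variance are $(\mu/p,\sigma_1^2)$ at a reached turn, $(-\mu/q,\sigma_0^2)$ at a frontier turn, and $(0,\eta)$ otherwise.

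Each $A_j$ depends only on earlier turns. The $\xi_j$ are therefore martingale differences with conditional variances $pqA_j$. ∎

Consequently, every estimator satisfies

$$\mathbb E[Y\mid\mathcal S]=\sum_ja_jm_j,\qquad \mathrm{Var}(Y\mid\mathcal S)=\sum_ja_j^2\nu_j,\qquad \mathrm{Var}(Y)\ge\nu_-\sum_j\mathbb E[a_j^2].\tag{2}$$

The next lemma is a form of the Sharpe ratio bound in [10, 11].

**Lemma A.2.** *Let $\mathcal G$ be a $\sigma$-field and let $Q\ge0$ be $\mathcal G$-measurable. If $\mathbb E[Y\mid\mathcal G]^2\le Q\,\mathrm{Var}(Y\mid\mathcal G)$, then*

$$\mathrm{SNR}(Y)^2\le\frac1{\mathbb E[1/(1+Q)]}-1 .$$

*Proof.* The hypothesis rearranges to $\mathbb E[Y\mid\mathcal G]^2\le\frac Q{1+Q}\mathbb E[Y^2\mid\mathcal G]$. Taking square roots and applying Cauchy–Schwarz gives $\mathbb E[Y]^2\le\zeta\,\mathbb E[Y^2]$, where $\zeta=\mathbb E[Q/(1+Q)]$. Hence $\mathrm{SNR}(Y)^2\le\zeta/(1-\zeta)$. ∎

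### A.1 SNR via outcome-based advantages

**Proposition A.3.** *If $K\le p^{-n}$, every outcome-based estimator has SNR $O(\sqrt{Kp^n})$.*

This matches the rate of $Y_1$ quoted in Section 3.

*Proof.* Let $\mathcal G\subseteq\mathcal S$ be generated by the goal indicators. By (2), $\mathrm{Var}(Y\mid\mathcal G)\ge\nu_-\sum_ja_j^2$. By Cauchy–Schwarz, Lemma A.2 applies with $Q=\nu_-^{-1}\sum_j\mathbb E[x_j\mid\mathcal G]^2$.

With probability $(1-p^n)^K$, no trajectory reaches the goal. On that event, $\mathbb E[x_j\mid\mathcal G]=-\mu p^{n-1}/(1-p^n)$, so $Q=O(Knp^{2n})=O(Kp^n)$. Since $Kp^n\le1$,

$$\mathrm{SNR}(Y)^2\le(1-p^n)^{-K}\big(1+O(Kp^n)\big)-1=O(Kp^n).\qquad∎$$

### A.2 SNR via trajectory-level advantages

**Proposition A.4.** *Every trajectory-level estimator has SNR $O(\sqrt{K\,\mathbb E[C]/n})$, and $Y_{\rm net}$ attains this rate.*

**Proposition A.5.** *On every graph, $\mathrm{SNR}(Y_2)=\Theta\big(\sqrt K\,\mathbb E[D]/\sqrt{n\,\mathbb E[C^2]}\big)$.*

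Thus, when $\sigma_0,\sigma_1>0$, the condition $\mathbb E[C^2]=\Theta(\mathbb E[D]^2)$ alone is necessary and sufficient for the rate $n^{-1/2}$ in [1].

Call a trajectory-level estimator *monotone* if each $R_i$ is nondecreasing in the reached set of trajectory $i$ when the other trajectories are fixed. This includes any nondecreasing reward, with a constant or group-mean baseline.

**Proposition A.6.** *For every $p$ there are $\varepsilon>0$ and an infinite family of trees on which every monotone estimator, for every $K$, has SNR $O(n^{-\varepsilon}\sqrt{K\,\mathbb E[C]/n})$.*

For trajectory-level estimators, (2) becomes

$$\mathbb E[Y]=\frac\mu{pq}\sum_i\mathbb E[R_iW_i],\qquad \mathrm{Var}(Y)\ge n\nu_-\sum_i\mathbb E[R_i^2].\tag{3}$$

A reward therefore contributes signal only through its correlation with $W$.

*Proof of Proposition A.4.* Lemma A.1 gives $\mathbb E[W^2]=pq\,\mathbb E[N]=q\,\mathbb E[C]$. The upper bound follows from (3) and Cauchy–Schwarz.

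For the lower bound, it suffices to take $K=1$. Let $M_v=\xi_1+\dots+\xi_v$ and $M_0=0$. Given the earlier turns, $\xi_v$ has mean zero, and its second, third and fourth moments are at most $pqA_v$ in absolute value. Therefore

$$\mathbb E[M_v^4]-\mathbb E[M_{v-1}^4]\le pq\,\mathbb E\big[A_v(6M_{v-1}^2+4|M_{v-1}|+1)\big]\le pq\,\big(8\,\mathbb E[W^2]+3\alpha_v\big).$$

The last step uses $4|M|\le2M^2+2$ and $\mathbb E[M_{v-1}^2]\le\mathbb E[W^2]$. Summing over $v$ and using $pq\le1/4$ gives $\mathbb E[W^4]\le(2n+3)\mathbb E[W^2]$. By Lemma A.1,

$$\mathbb E[W^2X^2]\le\frac{\mu^2}{p^2q^2}\mathbb E[W^4]+n\nu_+\mathbb E[W^2]=O(n\,\mathbb E[C]).$$

Since $\mathbb E[WX]=\mu\,\mathbb E[C]/p$, the claim follows. ∎

*Proof of Proposition A.5.* Take $K=1$. We have $\mathbb E[I_{v'}\xi_v]=qp^{d_{v'}}$ if $v\in P_{v'}$, and $0$ otherwise. So (3) gives $\mathbb E[Y_2]=\mu\,\mathbb E[D]/p$ and $\mathrm{Var}(Y_2)\ge n\nu_-\mathbb E[C^2]$.

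Put $d_{vv'}=|P_v\cup P_{v'}|$, so that $\mathbb E[C^2]=\sum_{v,v'}p^{d_{vv'}}\ge p$. Conditioning on $I_vI_{v'}=1$ gives

$$\mathbb E[Y_2^2]\le\sum_{v,v'}p^{d_{vv'}}\big(\mu^2d_{vv'}^2/p^2+n\nu_+\big).$$

Pairs with $d_{vv'}\le\sqrt n$ contribute $O(n\,\mathbb E[C^2])$. The other pairs contribute $O(n^4p^{\sqrt n})=O(1)$. ∎

To prove Proposition A.6, we replace $W$ by a variable of much smaller norm that correlates at least as well with every nondecreasing reward. Fix

$$b=\lceil4/(p^6q)\rceil,\qquad\gamma=1-q/16 .$$

Consider complete $b$-ary trees, directed away from a root at level $0$. Let $W^{[\ell]}$ be the sum of $\xi_v$ over level $\ell$.

**Lemma A.7.** *For each $\ell\ge0$ there is a function $\varphi_\ell$ of the reached points in levels $0,\dots,\ell$ such that*

$$\mathbb E[\varphi_\ell]=0,\qquad 0<\mathbb E[\varphi_\ell^2]\le(\gamma bp)^\ell,\qquad \mathbb E[\varphi_\ell^4]\le b\,\mathbb E[\varphi_\ell^2]^2.$$

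*Moreover, $\mathbb E[RW^{[\ell]}]\le\mathbb E[R\varphi_\ell]$ for every nondecreasing function $R$ of the reached set of a tree of height at least $\ell$.*

*Proof.* Let $B$ be the success indicator of the root. For $\ell=0$, take $\varphi_0=B-p$. The fourth-moment condition holds because $1/(pq)\le b$.

Suppose $\varphi_\ell$ is given. Let $S_1,\dots,S_b$ be the reached sets that the subtrees of the root would have if $B=1$. They are i.i.d. and independent of $B$. Put $Z=\sum_c\varphi_\ell(S_c)$ and $Z_\pm=\max(\pm Z,0)$, and define

$$\varphi_{\ell+1}=B\,(Z+qZ_-)-(1-B)\,p\,\mathbb E[Z_-].$$

This is a function of the reached set, and it has mean zero.

*Correlation.* Both $\varphi_{\ell+1}$ and $W^{[\ell+1]}=B\sum_cW^{[\ell]}(S_c)$ are centered. We may therefore assume $R(\varnothing)=0$, so that $R\ge0$. Let $\tilde R(S_1,\dots,S_b)$ be the value of $R$ when $B=1$. Apply the induction hypothesis to each subtree, with the others fixed:

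$$\mathbb E[RW^{[\ell+1]}]=p\sum_c\mathbb E[\tilde R\,W^{[\ell]}(S_c)]\le p\,\mathbb E[\tilde RZ]\le p\,\mathbb E[\tilde R\,(Z+qZ_-)]=\mathbb E[R\varphi_{\ell+1}].$$

*Second moment.* Let $\tau^2=\mathbb E[Z^2]=b\,\mathbb E[\varphi_\ell^2]$. Then $\mathbb E[Z^4]\le b\,\mathbb E[\varphi_\ell^4]+3\tau^4\le4\tau^4$. Hölder's inequality $\tau^2\le\mathbb E[|Z|]^{2/3}\mathbb E[Z^4]^{1/3}$ gives $\mathbb E|Z|\ge\tau/2$. Since $Z$ is centered, $\mathbb E[Z_-]\ge\tau/4$, and so $\mathbb E[Z_-^2]\ge\tau^2/16$. Using $Z+qZ_-=Z_+-pZ_-$,

$$\mathbb E[\varphi_{\ell+1}^2]=p\,\mathbb E[Z_+^2]+p^3\,\mathbb E[Z_-^2]+qp^2\,\mathbb E[Z_-]^2\le p\big(\tau^2-q\,\mathbb E[Z_-^2]\big)\le\gamma p\tau^2 .$$

*Fourth moment.* The same identity gives $\mathbb E[\varphi_{\ell+1}^2]\ge p^3\tau^2$. Hence

$$\mathbb E[\varphi_{\ell+1}^4]\le p\,\mathbb E[Z^4]+q\,\mathbb E[Z_-]^4\le4\tau^4\le4p^{-6}\,\mathbb E[\varphi_{\ell+1}^2]^2\le b\,\mathbb E[\varphi_{\ell+1}^2]^2.\qquad∎$$

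*Proof of Proposition A.6.* The tree of height $h$ has $n=\Theta(b^h)$ and $\mathbb E[C]=\Theta((bp)^h)$. Let $R$ be nondecreasing. Then $\mathbb E[R\xi_v]=pq\,\mathbb E[A_v(R|_{B_v=1}-R|_{B_v=0})]\ge0$. Since $\gamma bp>1$, Lemma A.7 gives

$$0\le\mathbb E[RW]\le\sqrt{\mathbb E[R^2]}\,\sum_{\ell=0}^h(\gamma bp)^{\ell/2}=O\Big(\gamma^{h/2}\sqrt{\mathbb E[R^2]\,\mathbb E[C]}\Big).$$

Apply this to each $R_i$, conditionally on the other trajectories. By (3) and Cauchy–Schwarz, $\mathrm{SNR}(Y)=O(\gamma^{h/2}\sqrt{K\,\mathbb E[C]/n})$. Take $\varepsilon=\log(1/\gamma)/(2\log b)$. ∎

### A.3 SNR via turn-level advantages

From now on, let $\rho_j=m_j^2/\nu_j$ and

$$Q=\sum_j\rho_j=\frac{\mu^2}{p^2\sigma_1^2}\,C_K+\frac{\mu^2}{q^2\sigma_0^2}\,F_K\le\rho N_K,$$

where $\rho$ is the larger of the two coefficients.

**Proposition A.8.** *The maximum of $\mathrm{SNR}(Y)^2$ over all estimators is exactly $1/\mathbb E[1/(1+Q)]-1$. This is at most $(1+\rho)H_K$. Moreover,*

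$$\mathbb E\big[(Y_{\rm fr}-\mu/q)^2\big]=O(1/H_K),\qquad \mathrm{SNR}(Y_{\rm fr})=\Omega(\sqrt{H_K}).\tag{4}$$

**Proposition A.9.** *For $K\ge2$, the profile $w$ of $Y_{\rm fr}$ satisfies*

$$\max_v\frac{w_v}{\alpha_v}\le\Big(1+\frac{2n}{q(K-1)}\Big)\min_v\frac{w_v}{\alpha_v}.$$

**Proposition A.10.** *Suppose $s$ points have no prerequisites. For fixed weights $c_v\ge0$, not all zero, the group average of $\sum_vc_vI_vx_v$ has SNR at most $\sqrt{Ksp/q}$.*

The noise of $Y_{\rm fr}$ depends on $1/F_K$, while the upper bound depends on $1/N_K$. Both expectations may be dominated by rare events, so comparing typical values is not enough. We compare them by changing one success indicator at a time, as in the proof of the Margulis–Russo formula.

**Lemma A.11.** *For every graph and every $K$,*

$$\mathbb E\Big[\frac1{1+F_K}\Big]\le\frac1{qH_K},\qquad \mathbb E\Big[\frac1{(1+F_K)(2+F_K)}\Big]\le\frac1{qK}\,\mathbb E\Big[\frac1{1+F_K}\Big].$$

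*Proof.* Let $\psi(f,m)\ge0$ be nonincreasing in both arguments. Fix a turn $j$ and all success indicators other than $B_j$. These determine $A_j$. Suppose $A_j=1$, and let $(F^0,N^0)$ and $(F^1,N^1)$ be the values of $(F_K,N_K)$ when $B_j=0$ and when $B_j=1$.

Raising $B_j$ keeps every unlocked turn unlocked, and removes only $j$ from the frontier. Thus $N^1\ge N^0$ and $F^1\ge F^0-1\ge0$. It follows that

$$q\,\mathbb E[A_jB_j\,\psi(F_K,N_K)]\le pq\,\mathbb E[A_j\,\psi(F^0-1,N^0)]=p\,\mathbb E[A_j(1-B_j)\,\psi(F_K-1,N_K)].$$

Sum over $j$ and use $N_K=C_K+F_K$ to obtain

$$\mathbb E[N_K\psi(F_K,N_K)]\le\frac pq\,\mathbb E[F_K\psi(F_K-1,N_K)]+\mathbb E[F_K\psi(F_K,N_K)],$$

where terms on the right with $F_K=0$ are zero.

For $\psi=1/((1+f)m)$, each expectation on the right is at most $\mathbb E[1/N_K]$. This gives the first bound, since $p/q+1=1/q$. For $\psi=1/((1+f)(2+f))$, each is at most $\mathbb E[1/(1+F_K)]$. This gives the second bound, since $N_K\ge K$. ∎

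**Lemma A.12.** *We have $K\le H_K\le K\,\mathbb E[C]/p$. If $K\ge K_0/2$, then $H_K\ge K\,\mathbb E[C]/10$. If $\mathbb E[C^2]=O(\mathbb E[D]^2)$, then $K_0=O(\log^3n)$.*

*Proof.* The first claim follows from $N_K\ge K$ and Jensen's inequality.

For the second, let $\delta=\mathbb P(C_K\le K\,\mathbb E[C]/2)$. Since $N_K\ge\max(C_K,K)$,

$$\frac1{H_K}\le\frac2{K\,\mathbb E[C]}+\frac\delta K.$$

It suffices to show $\delta\le8/\mathbb E[C]$. If $K\ge n/2$, this follows from Chebyshev's inequality and $\mathrm{Var}(C)\le n\,\mathbb E[C]$. Otherwise $K\ge8\Gamma\log n$. As $C\ge0$, we have $\mathbb E[e^{-tC}]\le\exp(-t\,\mathbb E[C]+t^2\mathbb E[C^2]/2)$ for $t\ge0$. The Chernoff bound with $t=\mathbb E[C]/(2\mathbb E[C^2])$ gives $\delta\le e^{-K/(8\Gamma)}\le1/n\le1/\mathbb E[C]$.

For the last claim, points with $d_v>2\log_{1/p}n$ contribute at most $1$ in total to $\mathbb E[D]=\sum_vd_vp^{d_v}$. Hence $\mathbb E[D]=O(\mathbb E[C]\log n)$, and so $\Gamma=O(\log^2n)$. ∎

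*Proof of Proposition A.8.* By (2) and Cauchy–Schwarz, $\mathbb E[Y\mid\mathcal S]^2\le Q\,\mathrm{Var}(Y\mid\mathcal S)$. Lemma A.2 then gives the upper bound. The choice $a_j=m_j/(\nu_j(1+Q))$ has $\mathbb E[Y\mid\mathcal S]=\mathbb E[Y^2\mid\mathcal S]=Q/(1+Q)$, so it achieves equality. The comparison with $H_K$ follows from $1+Q\le(1+\rho)N_K$.

Given $\mathcal S$ with $F_K\ge1$, the estimator $Y_{\rm fr}$ has mean $\mu/q$ and variance $\sigma_0^2/F_K$. When $F_K=0$, it vanishes. By Lemma A.11,

$$\mathbb E\big[(Y_{\rm fr}-\mu/q)^2\big]\le\max\{2\sigma_0^2,\mu^2/q^2\}\;\mathbb E\Big[\frac1{1+F_K}\Big]=O(1/H_K).$$

The first failed turn of any trajectory is on its frontier, so $\mathbb P(F_K=0)=p^{nK}$. Hence $|\mathbb E[Y_{\rm fr}]|=|\mu|(1-p^{nK})/q\ge|\mu|$, which completes the proof of (4). ∎

*Proof of Proposition A.9.* By (1) and symmetry among trajectories,

$$w_v/\alpha_v=K\,\mathbb E[1/F_K\mid(1,v)\text{ is on the frontier}].$$

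Let $G$ count the frontier turns of trajectories $2,\dots,K$. It is independent of the conditioning event, and on that event $1+G\le F_K\le n+G$. So every $w_v/(K\alpha_v)$ lies between $e_n=\mathbb E[1/(n+G)]$ and $e_1=\mathbb E[1/(1+G)]$.

Apply Cauchy–Schwarz, and then Lemma A.11 with $K-1$ trajectories:

$$e_1^2\le e_n\,\mathbb E\Big[\frac{n+G}{(1+G)^2}\Big]\le e_n\,\mathbb E\Big[\frac1{1+G}+\frac{2n}{(1+G)(2+G)}\Big]\le e_ne_1\Big(1+\frac{2n}{q(K-1)}\Big).\qquad∎$$

*Proof of Proposition A.10.* Take $K=1$ and put $T=\sum_vc_vI_v$. Then $\mathbb E[Y\mid\mathcal S]=\mu T/p$, so $\mathrm{SNR}(Y)\le\mathbb E[T]/\sqrt{\mathrm{Var}(T)}$.

Let $J\sim\mathrm{Bin}(s,p)$ count the reached points that have no prerequisites. Every $P_v$ contains a point with no prerequisites, so $\mathrm{Cov}(I_v,J)\ge q\,\mathbb E[I_v]$. Therefore $q\,\mathbb E[T]\le\mathrm{Cov}(T,J)\le\sqrt{spq\,\mathrm{Var}(T)}$. ∎

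**Example A.13.** *For large $n$, take $s=\lceil\log_{1/q}n\rceil$ points without prerequisites, and distribute the other points among them as leaves, as evenly as possible. For $K=1$, we have $\mathrm{SNR}(Y_3)=O(\sqrt{\log n})$ and $\mathrm{SNR}(Y_{\rm fr})=\Theta(\sqrt n)$.*

*Proof.* The first claim is Proposition A.10. With $J$ as above, $N\ge J\lfloor n/s\rfloor$. A binomial variable with mean $m$ satisfies

$$\mathbb E[\mathbf 1\{J\ge1\}/J]\le2\,\mathbb E[1/(1+J)]\le2/m.\tag{5}$$

Hence $\mathbb E[1/N]\le q^s+2/(sp\lfloor n/s\rfloor)=O(1/n)$. So $H_1=\Theta(n)$, and Proposition A.8 applies. ∎

### A.4 SNR with a prescribed expected update

**Proposition A.14.** *We have $V_K(w)\ge pq\,\nu_-\,\mathcal E(w)/K$. For $K\ge2$, the estimator $Y_w$ has profile $w$ and variance $O((1+n/K)\,\mathcal E(w)/K)$. For $K\ge K_0$, we have $\mathrm{SNR}(Y_\alpha)=\Omega(\sqrt{K\,\mathbb E[C]})$.*

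**Proposition A.15.** *Let $Q_v=\sum_i\rho_{iv}$, and define the $n\times n$ matrix*

$$L_{vv'}=\mathbb E\Big[Q_v\mathbf 1\{v=v'\}-\frac{Q_vQ_{v'}}{1+Q}\Big].$$

*For every $K\ge1$, the matrix $L$ is positive definite, and $V_K(w)=\mu^2\big(w^\top L^{-1}w-(\sum_vw_v)^2\big)$.*

*Proof of Proposition A.14.* By (1), Lemma A.1 and Cauchy–Schwarz, $(pq\,w_v)^2\le Kpq\,\alpha_v\sum_i\mathbb E[a_{iv}^2]$. Substituting into (2) proves the lower bound.

Since $\mathbb E[I_v\xi_v]=pq\,\alpha_v$, step 1 of Algorithm 1 contributes exactly $w$ to the profile. Step 3 contributes zero, because $\Delta$ is centered and independent of the last $K-k$ trajectories.

Let $Y'$ be the frontier estimator computed on those last trajectories. The definition of $\Delta$ gives

$$Y_w-\mu\sum_vw_v=\sum_{i\le k}\sum_va_{iv}\Big(x_{iv}-\frac\mu p\Big)-\frac qp\,\Delta\,\Big(Y'-\frac\mu q\Big).$$

The first term has mean zero given $\mathcal S$ and the last $K-k$ trajectories, so the two terms are orthogonal. Its second moment is $p\sigma_1^2\,\mathcal E(w)/k$. Put $T=\sum_vw_vI_v/\alpha_v$, so that $\mathbb E[\Delta^2]=\mathrm{Var}(T)/k$. By independence and (4),

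$$\mathrm{Var}(Y_w)=O\!\left(\frac1K\Big(\mathcal E(w)+\frac{\mathrm{Var}(T)}{H_{K-k}}\Big)\right).\tag{6}$$

Cauchy–Schwarz gives $\mathbb E[T^2]\le np\,\mathcal E(w)$, and $H_{K-k}\ge K/2$. This proves the variance bound.

Finally, let $w=\alpha$ and $K\ge K_0$. Then $T=C$ and $\mathcal E(\alpha)=\mathbb E[C]/p$. Since $K-k\ge K_0/2$, Lemma A.12 gives

$$\frac{\mathrm{Var}(C)}{H_{K-k}}\le\frac{20\,\mathbb E[C^2]}{K\,\mathbb E[C]}\le\frac{20\min\{n,\Gamma\,\mathbb E[C]\}}K=O(\mathbb E[C]).$$

By (6), $\mathrm{Var}(Y_\alpha)=O(\mathbb E[C]/K)$, while $\mathbb E[Y_\alpha]=\mu\,\mathbb E[C]/p$. ∎

*Proof of Proposition A.15.* For $t\in\mathbb R^n$, Cauchy–Schwarz gives $(\sum_vQ_vt_v)^2\le Q\sum_vQ_vt_v^2$. Hence $t^\top Lt\ge\sum_vt_v^2\,\mathbb E[Q_v/(1+Q)]$, so $L$ is positive definite.

Put $\bar t=\sum_vQ_vt_v/(1+Q)$. Let $Y^t$ be the estimator with advantages $(m_{iv}/\nu_{iv})(t_v-\bar t)$. Its profile is $Lt/\mu$, and $\mathbb E[Y^t\mid\mathcal S]=\bar t$. For any estimator $Y$ with profile $w$, Lemma A.1 gives

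$$\mathbb E[YY^t]=\mathbb E\Big[\bar t\sum_{i,v}a_{iv}m_{iv}+\sum_{i,v}a_{iv}m_{iv}(t_v-\bar t)\Big]=\mu\,t^\top w .$$

Choose $t=\mu L^{-1}w$, so that $Y^t$ also has profile $w$. Then $Y-Y^t$ is orthogonal to $Y^t$, and $\mathbb E[Y^2]\ge\mathbb E[(Y^t)^2]=\mu^2w^\top L^{-1}w$. Both estimators have mean $\mu\sum_vw_v$. ∎

*Proof of Corollary 5.3.* For $K\ge n$, Proposition A.14 shows that the best SNR with profile $w$ is $\Theta(\sqrt K\,|\sum_vw_v|/\sqrt{\mathcal E(w)})$.

The profile of $Y_1$ is $w_v=p^{n-1}$, which gives the stated rate. Since $d_v\le v$, we have $\sum_vp^{-d_v}=O(p^{-n})$, which gives the comparison with $Y_1$.

The profile of $Y_2$ is $w_v=\mathbb E[C\xi_v]/(pq)$, with $\sum_vw_v=\mathbb E[D]/p$. Bessel's inequality for the $\xi_v$ gives $pq\,\mathcal E(w)\le\mathbb E[C^2]$. Now compare with Proposition A.5. ∎

**Example A.16.** *On the dandelion, $\mathcal E(\alpha)=\Theta(1)$, and for all $K\le n$,*

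$$V_K(\alpha)=\Omega\!\left(\frac n{K(K+\log n)}\right).$$

*Proof.* Let $r=\lfloor\log_{1/p}n\rfloor$ be the length of the chain, so that $1/n\le p^r\le1/(pn)$. We may assume that $\mu>0$ and that $n$ is large enough to have $1\le r\le n/2$. Then $1\le\mathcal E(\alpha)=\sum_v\alpha_v\le1/q+1/p$, and the leaves contribute at least $1/2$ to this sum.

Let $Y$ have profile $\alpha$, and put $\beta=\mathbb E[Y]=O(1)$. Write $\mathbb E[Y\mid\mathcal S]=U+U'$, where $U$ is the contribution of the leaves and $U'$ that of the chain. Then $\mathbb E[U]\ge\mu/2$.

Let $N'\ge1$ count the unlocked chain turns in the group. By (2) and Cauchy–Schwarz, $U'^2\le\rho N'\,\mathrm{Var}(Y\mid\mathcal S)$. Therefore

$$(U-\beta)^2\le2(U+U'-\beta)^2+2U'^2\le2(1+\rho)\,N'\;\mathbb E[(Y-\beta)^2\mid\mathcal S].$$

Let $\mathcal A$ be the event that some trajectory reaches point $r$. Then $U=0$ outside $\mathcal A$, and $\mathbb P(\mathcal A)\le K/(pn)$. For a small constant $c>0$ and $K\le cn$, it follows that $\mathbb E[(U-\beta)\mathbf 1_{\mathcal A}]\ge\mu/4$. Cauchy–Schwarz now gives

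$$\mu^2/16\le2(1+\rho)\,\mathbb E[N'\mathbf 1_{\mathcal A}]\;\mathrm{Var}(Y).$$

A trajectory has at most $r$ unlocked chain turns, and at most $1/q$ in expectation. So

$$\mathbb E[N'\mathbf 1_{\mathcal A}]\le\sum_i\mathbb E[N'I_{ir}]\le Kp^r(r+K/q).$$

This proves the claim for $K\le cn$. For $cn<K\le n$, use the bound $V_K(\alpha)=\Omega(1/K)$ from Proposition A.14. ∎

### A.5 SNR with heterogeneous points

**Proposition A.17.** *Fix $\delta>0$, and let the parameters depend on $v$, with $p_v\in[\delta,1-\delta]$ and $\mu_v,\sigma_{0,v}^2,\sigma_{1,v}^2\in[\delta,1/\delta]$. Every estimator has SNR $O(\sqrt{K\,\mathbb E[C]})$. For $K\ge n^2$, an estimator with the expected update of $Y_3$ attains this rate. The constants depend only on $\delta$.*

*Proof.* The proof of Lemma A.1 still gives (2), now with $|m_j|\le\delta^{-2}A_j$ and $\nu_j\ge\delta$. Since $\mathbb E[N]\le\mathbb E[C]/\delta$, Cauchy–Schwarz yields

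$$\mathbb E[Y]^2\le\sum_j\mathbb E[a_j^2]\;\sum_j\mathbb E[m_j^2]=O\big(\mathrm{Var}(Y)\,K\,\mathbb E[C]\big).$$

For the construction, we post-stratify by point. Put $r_v=\mathbb E[I_v]$, $J_v=\sum_iI_{iv}\sim\mathrm{Bin}(K,r_v)$ and $\pi_v=\mathbb P(J_v\ge1)$. Set

$$a_{iv}=\frac{r_vI_{iv}}{\pi_vJ_v},$$

with $0/0=0$. As for $Y_3$, these advantages vanish off the reached turns and satisfy $\sum_i\mathbb E[a_{iv}]=r_v$. The expected updates therefore agree, and $\mathbb E[Y]=\sum_vr_v\mu_v/p_v\ge\delta\,\mathbb E[C]$.

We have $\pi_v\ge1-e^{-Kr_v}\ge\min\{1,Kr_v\}/2$. By (5), $\mathbb E[\mathbf 1\{J_v\ge1\}/J_v]\le\min\{\pi_v,\,2/(Kr_v)\}$. Together these give $\sum_i\mathbb E[a_{iv}^2]\le8r_v/K$, so $\mathbb E[\mathrm{Var}(Y\mid\mathcal S)]=O(\mathbb E[C]/K)$.

Next, $\mathbb E[Y\mid\mathcal S]=\sum_v(\mu_v/p_v)\,r_v\mathbf 1\{J_v\ge1\}/\pi_v$. The variance of its $v$th term is at most

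$$\delta^{-4}r_v^2\,\frac{1-\pi_v}{\pi_v}\le\frac{\delta^{-4}r_v^2}{e^{Kr_v}-1}\le\frac{2\delta^{-4}}{K^2}.$$

By the triangle inequality in $L^2$, $\mathrm{Var}(\mathbb E[Y\mid\mathcal S])=O(n^2/K^2)$. Since $K\ge n^2$ and $\mathbb E[C]\ge\delta$, we conclude that $\mathrm{Var}(Y)=O(\mathbb E[C]/K)$. ∎
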